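# Level Set Sampling for Robust Targets: Homotopy Groups Determine the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much continuity helps when sampling designs that meet a target. The unknown function has $d$ inputs and $m$ outputs, lies in a Matérn-$\nu$ reproducing kernel Hilbert space, and is observed with Gaussian noise. Regret is the cumulative distance of its outputs from a polyhedral target set. We assume that the target is robust, meaning that it is still attained after any continuous perturbation of size $\rho$. For a small fixed $\rho$, a large enough norm bound and a fixed confidence level above one half, the minimax regret is $T^{\theta+o(1)}$ with

$$\theta=\frac12+\min\Big\{\frac{k}{4s},\ \frac{k+1}{4s+2k+2}\Big\},\qquad s=\nu+\frac d2 .$$

Here $k$ is the largest degree below $d$ in which the complement of the target has non-trivial local homotopy. If there is no such degree, regret is bounded. As $d$ grows, the exponent tends to $1/2$ when one or two outputs are prescribed, but to $3/4$ when three are. We also show that, after an initial design, pure exploitation attains regret $O(T^{3/4})$ on robust targets for every fixed continuous kernel.

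**Keywords:** Level set estimation · Gaussian processes · Minimax regret · Homotopy groups

## 1 Introduction

Industrial designs are often made to a specification. A metallurgist may adjust ten composition and process variables to obtain a prescribed hardness, thermal expansion and phase fraction. Every trial is costly, and a batch that misses the specification loses value. The aim is to keep the trials as close as possible to the level set on which the specification is met.

Such problems are commonly treated with the tools of Bayesian optimisation (BO). Senadeera et al. [19] argued that continuity makes a level set easier to sample than an optimum, so that the search should be more exploitative. They warped a Gaussian process (GP) to this end and analysed the cumulative regret $\sum_t|f(\mathbf x_t)-h|$. Their guarantee, however, has the same order as the one for BO. This leaves open what continuity is worth, and when exploitation is the right strategy.

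We answer both questions for robust targets under Matérn smoothness. The specification may be any combination of linear equalities and non-strict inequalities joined by "and" and "or". We show that the search space can be reduced to a skeleton whose dimension is fixed by the homotopy groups of the complement of the target. We give two algorithms on this skeleton, one of them purely exploitative, and prove that the better of the two always has the optimal exponent.

For $m$ prescribed outputs, the relevant groups are those of the sphere $S^{m-1}$. One output can be matched by searching along lines and two by searching in planes, whatever the number of inputs. With three outputs, all $d$ dimensions enter the worst-case rate.

### 1.1 Related Work

Confidence-based level set estimation was analysed by Gotovos et al. [9], with later refinements in [16, 20] and a noise-free theory in [2]. These works classify the whole domain or approximate the whole level set. GP methods for reaching a vector target appear in [10, 17]. For optimisation with the Matérn kernel, the minimax regret is $T^{1/2+d/(4s)}$ up to logarithms [15, 18]. Every exponent obtained here is strictly smaller.

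Franek and Krčál [6] related robust solvability to the extension problem for maps into spheres. We use their notion of robustness and their topological viewpoint. Their subject is deciding robustness for an explicitly given function.

Query bounds for Lipschitz Brouwer problems, which have as many equations as unknowns, were obtained in [4, 5, 12]. Our second algorithm builds on the degree-based bisection used in [4]. Gao et al. [7] proved hardness for finding three colours in a high-dimensional Sperner colouring. We know of no earlier regret bound governed by higher homotopy groups.

Several other ideas are borrowed. Our first algorithm combines certainty equivalence [1] with the potential argument for online ridge regression [23]. The elimination routine follows [15]. The lower bound compares instances having one and three solutions, as Göös and Rubinstein [8] do using critical block sensitivity [13]. Building sphere-valued maps from integer fluxes is also standard; see [3]. Our lower bound adds a multi-scale construction that is sharp for Sobolev norms.

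### 1.2 Problem Definition

Let $\mathcal X=[0,1]^d$ and $f:\mathcal X\to\mathbb R^m$. At iteration $t\le T$, a possibly randomised algorithm selects $\mathbf x_t$ and observes $y_t=f(\mathbf x_t)+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The *target* $Z\subset\mathbb R^m$ is a non-empty finite union of closed convex polyhedra, and the regret is

$$R_T=\sum_{t=1}^T\operatorname{dist}(f(\mathbf x_t),Z).$$

Taking $m=1$ and $Z=\{h\}$ gives the regret of [19].

A continuous map $g:P\to\mathbb R^m$ has *margin* $\rho$ if every continuous $g'$ with $\sup_P|g'-g|\le\rho$ takes a value in $Z$. For $1\le p\le d$, let $\mathcal F_p$ consist of the functions $f$ such that:

1. $\sum_i\|f_i\|^2\le B^2$ in the reproducing kernel Hilbert space (RKHS) of the Matérn-$\nu$ kernel, where $\nu>0$;
2. $f\circ\psi$ has margin $\rho$ for some continuous $\psi:P\to\mathcal X$, where $P$ is a compact polyhedron of dimension at most $p$.

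For $p=d$, the second condition just says that $f$ has margin $\rho$. A smaller $p$ says that some warped $p$-parameter family of designs already reaches the target robustly. The algorithm knows $T$ and the parameters of the class, but not $P$ or $\psi$.

For a fixed $\delta$, the minimax regret $\mathcal R_T$ is the infimum of those $R$ for which some algorithm has $\Pr(R_T>R)\le\delta$ for every $f\in\mathcal F_p$. Constants $C$ may depend on all fixed parameters, but not on $f$ or $T$.

### 1.3 Background

**Gaussian Processes.** For a kernel with feature map $\phi$ and a regulariser $\lambda$, put $A_t=\lambda I+\sum_{i\le t}\phi(\mathbf x_i)\phi(\mathbf x_i)^\top$. The posterior mean of each output and the scaled posterior variance are

$$\mu_t(\mathbf x)=\phi(\mathbf x)^\top A_t^{-1}\sum_{i\le t}\phi(\mathbf x_i)y_i,\qquad \sigma_t^2(\mathbf x)=\phi(\mathbf x)^\top A_t^{-1}\phi(\mathbf x).$$

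We measure information gain by

$$\Gamma_n=\log\det(A_n/\lambda)=\sum_{t\le n}\log\big(1+\sigma_{t-1}^2(\mathbf x_t)\big).$$

The Matérn RKHS is the Sobolev space $H^s$, $s=\nu+d/2$, with an equivalent norm [24]. Functions in $\mathcal F_p$ therefore share a uniform bound $M$ and a Hölder modulus of continuity $\omega$. We use standard extension theorems and equivalent norms for $H^s$ [22].

**Local Homotopy.** Near each $z\in Z$, the target coincides with $z+C_z$ for a closed cone $C_z$. Write $Y_z=\mathbb R^m\setminus C_z$. The *index* of the problem is

$$k=\max\{0\le j<p:\ \text{for some } z\in Z,\ \text{some continuous map } S^j\to Y_z \text{ is not null-homotopic}\}.$$

We set $k=-1$ if there is no such $j$, and write $D=k+1$ throughout. A map on a sphere is null-homotopic exactly when it extends over the ball. By Hopf's theorem, a map $S^j\to S^j$ with $j\ge1$ is null-homotopic exactly when its degree is zero [11].

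## 2 Problem Setup and Proposed Algorithms

We first reduce the search space to dimension $D$, and then describe two ways of sampling it.

### 2.1 Search Space Reduction

Let $1/r\ge2$ be an integer, and draw independent offsets $o_1,\dots,o_d$ uniformly from $[0,r]$. Divide the box $\prod_i[o_i,o_i+1-r]$ into cubes of side $r$. Let $G_j$ be the union of their $j$-dimensional faces.

**Lemma 1.** *There are $a,r_0>0$, depending only on $Z,d,p,\rho,M,\omega$, such that for every $r\le r_0$ and all offsets, each $f\in\mathcal F_p$ has margin $a$ on $G_D$.*

*Proof.* See Supplementary Material A.

Fix $r\le r_0$ with $\omega(r\sqrt d)\le a/8$. Both algorithms begin with an initial design: they average repeated evaluations on a fixed lattice and interpolate. With $C$ evaluations, this gives a continuous $f_0$ such that, with probability at least $1-\delta/2$,

$$\sup_{\mathcal X}|f_0-f|\le a/8. \tag{1}$$

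We also need a kernel on $G_D$. View $\mathcal X$ inside the torus $(\mathbb R/2\mathbb Z)^d$, and let $\Pi$ range over the axis-parallel $D$-dimensional subtori that contain a $D$-face of the grid. The *skeleton kernel* is the reproducing kernel of the space $\mathcal H$ of functions on their union with

$$\|g\|_{\mathcal H}^2=\sum_\Pi\|g|_\Pi\|_{H^s(\Pi)}^2<\infty .$$

### 2.2 Sampling on the Skeleton

Algorithm 1 samples any point predicted to be on target. It has no exploration term.

> **Algorithm 1. Exploitative sampling**
>
> **Input:** $f_0$, $G_D$, the skeleton kernel and $\lambda=T^{D/(2s+D)}$.
>
> Start from a GP with no data. At each remaining iteration:
> 1. For $\mathbf x\in G_D$, let $\tilde\mu(\mathbf x)$ be the projection of $\mu_{t-1}(\mathbf x)$ onto the closed ball of radius $a/2$ about $f_0(\mathbf x)$.
> 2. Choose $\mathbf x_t\in G_D$ minimising $\operatorname{dist}(\tilde\mu(\mathbf x),Z)$.
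> 3. Sample $y_t$ and update the GP.

Algorithm 2 uses a routine that tries to *certify* that $f$ avoids $Z$ on a $k$-dimensional box. Choose a net of $T^{O(1)}$ points so that $f$ differs by at most $1/T$ between any point of the box and its nearest net point. Rescale the box to $[0,1]^k$, and use the kernel of $H^s((\mathbb R/2\mathbb Z)^k)$ with a constant $\lambda\ge\max(1,\sup\|\phi\|^2)$.

All net points start active. Epoch $i=0,1,\dots$ starts a fresh GP and takes $2^i$ samples, each at an active point of largest posterior variance. With $\mu$ the resulting mean, it then deactivates each $\mathbf x$ for which

$$\operatorname{dist}(\mu(\mathbf x),Z)>\epsilon_i+1/T,\qquad \epsilon_i=2^{i(k/(4s)-1/2)}\log^2T .$$

For such a point it records the closed ball of radius $\epsilon_i+1/T$ about $\mu(\mathbf x)$. The routine ends when no active point remains or the budget expires.

To each $D$-face of the grid, associate the closed ball $V$ of radius $a/2$ about the value of $f_0$ at its centre. Call a box $Q$ in that face *obstructed* if $f$ maps $\partial Q$ into $V\setminus Z$ and this map has no extension $Q\to V\setminus Z$. We will show that the recorded balls determine whether a box is obstructed.

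> **Algorithm 2. Homotopy bisection**
>
> **Input:** $f_0$ and $G_D$.
>
> 1. Certify every $k$-face of the grid and choose an obstructed $D$-face $Q$.
> 2. While $\omega(\operatorname{diam}Q)>1/T$, cut a longest side of $Q$ at a uniform point of its middle third, certify the cut, and replace $Q$ by an obstructed part.
> 3. Spend the remaining budget at the centre of $Q$.
>
> If a required choice is unavailable, sample arbitrarily.

### 2.3 Theoretical Guarantees

Theorem 1 bounds the regret of the two algorithms. Theorem 2, the main result, shows that together they attain the optimal exponent for every target. Theorem 3 removes the restriction to Matérn kernels.

**Theorem 1.** *Let $B,\rho>0$ and $\delta\in(0,1)$. For all large $T$ and every $f\in\mathcal F_p$, each of the following holds with probability at least $1-\delta$.*

*(a) If $k=-1$, repeatedly sampling one grid vertex chosen using $f_0$ gives $R_T\le C$.*

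*(b) If $k\ge0$, Algorithm 1 has $R_T\le C\,T^{\frac12+\frac{k+1}{4s+2k+2}}$.*

*(c) If $k\ge0$, Algorithm 2 has $R_T\le C\,T^{\frac12+\frac k{4s}}\log^3T$.*

*Proof.* See Supplementary Material B.

**Theorem 2.** *Suppose $k\ge0$. There are $B_0,\rho_0>0$ such that, for all fixed $B\ge B_0$, $\rho\in(0,\rho_0]$ and $\delta\in(0,1/2)$,*

$$\lim_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=\theta:=\frac12+\min\Big\{\frac k{4s},\ \frac{k+1}{4s+2k+2}\Big\}.$$

*Proof.* See Supplementary Material C.

The exploitative algorithm thus attains the optimal exponent whenever $2s\le k(k+1)$. Bisection attains it in the remaining cases.

**Theorem 3.** *Replace the Matérn kernel in the definition of $\mathcal F_p$ by any known continuous kernel on $\mathcal X$, and let $B,\rho>0$ and $\delta\in(0,1)$. Algorithm 1, run with that kernel and $\lambda=\sqrt T$, has $R_T\le CT^{3/4}$ with probability at least $1-\delta$. No smaller exponent is attainable for all continuous kernels and dimensions, even when $Z$ is a point of $\mathbb R^3$.*

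*Proof.* See Supplementary Material B.

This covers any fixed continuous warped kernel. It does not cover kernels that are re-estimated during the run.

## 3 Worked Examples

### 3.1 Prescribed Outputs

Let $Z=\{h\}$ and $p\ge m$. Then $k=\max\{j<p:\pi_j(S^{m-1})\text{ is non-trivial}\}$.

- For $m=1$ the index is $0$, and for $m=2$ it is $1$, in every dimension.
- For $3\le m\le6$ the index is $p-1$. Indeed, $\pi_j(S^n)\ne0$ for all $j\ge n$ when $2\le n\le5$; see [14], which completes work of Curtis, Gray, Mahowald and Mori. If $p=d$ and $2\nu\le d(d-2)$, exploitation is optimal and $\theta=\frac12+\frac{d}{4(\nu+d)}$.
- For $m\ge9$, the stable groups in stems $3,4,5,6$ are $\mathbb Z/24,\,0,\,0,\,\mathbb Z/2$ [21]. At fixed $\nu$ and $d\ge m+6$, the exponent is therefore the same for $p=m+3,\ m+4,\ m+5$, and increases at $p=m+6$.

**Table 1.** Exponents for $\nu=5/2$ and $d=10$.

| Problem | Index | Exponent |
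|---|---|---|
| One output | 0 | $1/2$ |
| Two outputs | 1 | $8/15$ |
| Three outputs, $p=3$ | 2 | $17/30$ |
| Three outputs, $p=10$ | 9 | $7/10$ |
| Optimisation [15, 18] | – | $5/6$ |

### 3.2 Contiguous Level Sets

The parameter $p$ captures the contiguity that motivated [19]. Suppose that the level set of every $\rho$-perturbation of $f$ contains a connected piece of diameter at least $\rho$. This piece must meet the walls of a fine cubical partition of $\mathcal X$. Every perturbation on the walls extends to $\mathcal X$, so we may take $p=d-1$.

If the Jacobian of $f$ has rank $m$ at an interior solution, a transverse disc gives $p=m$ for some $\rho>0$. The additional cost in Table 1 between $p=3$ and $p=10$ comes from functions for which no three-parameter family has the required margin.

### 3.3 Inequalities and Alternatives

If a closed convex cone is not a subspace, its complement is star-shaped about any $w$ outside the cone with $-w$ inside it. Hence a convex target of codimension $c\ge1$ has the same index as $c$ prescribed outputs, however many inequalities it includes. Super-level sets and tolerance boxes of fixed positive width have index $-1$, and so have bounded regret.

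Requiring any two of three outputs to be on target makes $Z$ a union of three lines. Its local complements are homotopy equivalent to graphs. The index is then $1$ for every $p\ge2$.

### 3.4 Computational Time

Our bounds count evaluations only. Algorithm 1 solves an equation for the surrogate at each iteration, and Algorithm 2 decides homotopy questions. We claim no bound on running time, and the constants may grow rapidly with $d$ and $1/\rho$.

## 4 Conclusion

We determined the minimax regret exponent for sampling a robust polyhedral target under Matérn smoothness. The target enters through one topological index, and the exponent is always below that of optimisation. Pure exploitation is optimal when this index is large relative to the smoothness. The sharp dependence on the margin and the subpolynomial factors remain open.

# Supplementary Material

## A Proof of Lemma 1

We first move $\psi$ into $G_p$ by the usual deformation argument. Project it onto the box covered by the grid, and approximate the result within $r\sqrt d$ by a piecewise linear map into that box. The image is compact and has Hausdorff dimension at most $p$.

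For $j=d,\dots,p+1$ in turn, the image misses an interior point of each $j$-face. Project radially from these points onto $G_{j-1}$. This preserves compactness and the dimension bound, and keeps each point in its closed grid cube. The resulting map $\psi':P\to G_p$ is within $3r\sqrt d$ of $\psi$.

Take $r$ so small that $\omega(3r\sqrt d)\le\rho/2$. If $g$ is within $\rho/2$ of $f$ on $G_p$, then $g\circ\psi'$ is within $\rho$ of $f\circ\psi$, and so takes a value in $Z$. Thus $f$ has margin $\rho/2$ on $G_p$.

Now let $k<j<p$, and suppose that $f$ has margin $a$ on $G_{j+1}$. Cover $\{|y|\le M\}$ by open balls $V$ of diameter at most $a$. Choose each either disjoint from $Z$, or centred at some $z\in Z$ and so small that $V\setminus Z$ is homeomorphic to $Y_z$. Since $j>k$, every map $S^j\to V\setminus Z$ extends over the ball. By compactness, there is $a'>0$ such that the closed ball of radius $2a'$ about any $|y|\le M$ lies in some $V$.

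Take $\omega(r\sqrt d)\le a'$, and suppose that $g:G_j\to\mathbb R^m\setminus Z$ is continuous and within $a'$ of $f$. For each $(j+1)$-face $Q$, some $V$ contains both $f(Q)$ and $g(\partial Q)$. Extend $g$ over $Q$ inside $V\setminus Z$. The extension avoids $Z$ and is within $a$ of $f$ on $G_{j+1}$, a contradiction. So $f$ has margin $a'$ on $G_j$. Descending to $j=k+1$ proves the lemma. ∎

## B Proofs of Theorems 1 and 3

We condition on (1) throughout. The grid and the later noise are independent of the initial design.

**Two estimates.** Extend $f$ to the torus with $H^s$ norm at most $CB$. By Parseval's identity, the squared $H^s$ norms of parallel coordinate slices integrate to at most $C\|f\|_{H^s}^2$. Hence a slice whose position has bounded density satisfies

$$\mathbb E\|f|_{\text{slice}}\|_{H^s}^2\le C\|f\|_{H^s}^2. \tag{2}$$

In particular, $\mathbb E\|f\|_{\mathcal H}^2\le C$.

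On a $j$-dimensional torus with $j\le d$ and $\lambda\ge1$, Hadamard's inequality in the Fourier basis gives

$$\Gamma_n\le\sum_{l\in\mathbb Z^j}\log\Big(1+\frac{Cn}{\lambda(1+|l|^2)^s}\Big)\le C(n/\lambda)^{j/(2s)}+C\log(1+n). \tag{3}$$

The last step is an integral comparison, valid since $2s>j$. The same bound holds for a finite direct sum of these spaces. The space $\mathcal H$ is a closed subspace of such a sum, and its feature vectors are orthogonal projections of Fourier feature vectors. Projection decreases Gram matrices, so (3) holds for the skeleton kernel with $j=D$.

**Proof of Theorem 1(a).** The set $G_0$ is finite. Margin $a$ on it means that, at some vertex, the closed ball of radius $a$ about $f(\mathbf x)$ lies in $Z$. We may therefore choose a vertex at which the closed ball of radius $a/2$ about $f_0(\mathbf x)$ lies in $Z$. By (1), this vertex has zero regret. ∎

**Proof of Theorem 1(b).** The map $\tilde\mu$ is continuous and within $a$ of $f$, so Lemma 1 gives $\tilde\mu(\mathbf x_t)\in Z$. The ball used for projection contains $f(\mathbf x_t)$. Therefore

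$$\operatorname{dist}(f(\mathbf x_t),Z)\le|f(\mathbf x_t)-\tilde\mu(\mathbf x_t)|\le|f(\mathbf x_t)-\mu_{t-1}(\mathbf x_t)| .$$

Consider one output, and write $e_t=\mu_{t-1}(\mathbf x_t)-f(\mathbf x_t)$ and $v_t=\sigma^2_{t-1}(\mathbf x_t)$. For large $T$ we have $v_t\le1$. Put

$$S_t=A_t(\mu_t-f)=-\lambda f+\sum_{i\le t}\phi(\mathbf x_i)\xi_i,\qquad \Phi_t=S_t^\top A_t^{-1}S_t\ge0 .$$

The Sherman–Morrison formula gives

$$\mathbb E[\Phi_t\mid\text{past},\mathbf x_t]=\Phi_{t-1}-\frac{e_t^2}{1+v_t}+\frac{\sigma^2v_t}{1+v_t}.$$

We have $\Phi_0=\lambda\|f\|_{\mathcal H}^2$ and $v/(1+v)\le\log(1+v)$. Summing over iterations and outputs, and applying Cauchy–Schwarz, gives

$$\mathbb ER_T\le C+\sqrt{2T\,\mathbb E\big[\lambda\|f\|_{\mathcal H}^2+m\sigma^2\Gamma_T\big]}. \tag{4}$$

By (2) and (3), the expectation is at most $CT^{D/(2s+D)}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1(c).** Each cut keeps the aspect ratio at most $3$ and multiplies the volume by at most $2/3$. There are therefore $O(\log T)$ certification calls.

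*Norms of the certified boxes.* When the current box $Q$ is rescaled to the unit cube, the $H^s$ norm of $f|_Q$ is at most $C\|f\|_{\mathcal H}$. Indeed, its $L^2$ norm is bounded by its supremum, and its top-order seminorm is multiplied by $O((\operatorname{diam}Q)^{s-D/2})$.

In these coordinates the fresh cut has bounded density. Applying (2) in this cube shows that the rescaled restriction to the cut has expected squared norm at most $C$. The same holds for the initial $k$-faces. By Markov's inequality, all these norms are at most $\log T$, except with probability $O(1/\log T)$.

*Regret of one call.* Suppose the norm is at most $\log T$. Within an epoch, the sample locations do not depend on that epoch's noise. After its $n=2^i$ samples, every active point satisfies

$$\sigma_n^2(\mathbf x)\le\frac1n\sum_{t\le n}\sigma^2_{t-1}(\mathbf x_t)\le\frac{2\Gamma_n}n .$$

The error in each output is a bias of at most $\sqrt\lambda\,\sigma_n(\mathbf x)\log T$, plus a centred Gaussian of variance at most $\sigma^2\sigma_n^2(\mathbf x)$. By (3) and a union bound, with probability at least $1-1/T$, every completed epoch $i$ has $|\mu-f|\le\epsilon_i$ at all its active points.

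On this event, points sampled in epoch $i+1$ have regret at most $2\epsilon_i+1/T$. Whether or not the call finishes, its regret is at most

$$C+\sum_{2^i\le T}2^{i+1}(2\epsilon_i+1/T)\le CT^{1/2+k/(4s)}\log^2T .$$

If it finishes, the ball recorded at the net point nearest to any $\mathbf x$ contains $f(\mathbf x)$ and misses $Z$.

*Recognising obstruction.* By (1) and the choice of $r$, the ball $V$ of a $D$-face contains the image of that face under $f$. Suppose $\partial Q$ has been certified. For $\mathbf x\in\partial Q$, intersect $V$ with the balls recorded for $\mathbf x$. This gives a known convex set that contains $f(\mathbf x)$ and misses $Z$.

Continuous selections from these sets exist, since $f$ is one. Any two are joined by a straight-line homotopy in $V\setminus Z$. Thus any selection reveals whether $Q$ is obstructed.

*Progress.* If no $D$-face were obstructed, the extensions would join into a map on $G_D$ that avoids $Z$ and is within $a$ of $f$. This contradicts Lemma 1. If neither part of a cut box were obstructed, their extensions would join into an extension over the whole box. The required choices therefore always exist.

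Finally, an obstructed box contains a point with $f(\mathbf x)\in Z$, since otherwise $f$ itself would be an extension. Step 3 thus costs at most $1$ in total. Adding the regret of the calls proves the bound. ∎

**Proof of Theorem 3.** The RKHS ball of a continuous kernel is uniformly bounded and equicontinuous. Lemma 1 and (1) use nothing more, so (4) holds with the norm of this RKHS. Since $\Gamma_T\le CT/\lambda$, the choice $\lambda=\sqrt T$ and Markov's inequality give the upper bound.

For a point of $\mathbb R^3$ and $p=d$, Theorem 2 and Sect. 3.1 give the exponent $\frac12+\frac d{4(\nu+d)}$ for large $d$. This tends to $3/4$. ∎

## C Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, we feed one unit of topological degree into a random network of wires. The target can be met only where this unit stops, and we show that the algorithm cannot tell in which half of the domain that happens.

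### C.1 From Sphere-Valued Maps to Instances

Choose $z\in Z$ and a map $S^k\to Y_z$ that is not null-homotopic. Since $Y_z$ is open, we may take it to be the restriction of a smooth map $\Theta:\mathbb R^D\to\mathbb R^m$. Put $a_0=\operatorname{dist}(\Theta(S^k),C_z)>0$ and $\Omega=[-3,3]^D$.

We will construct smooth maps $U$ from $\Omega$ into the closed unit ball of $\mathbb R^D$. Outside $[-2,2]^D$, all of them equal one fixed sphere-valued map, which restricts to a homotopy equivalence $\partial\Omega\to S^k$. Fix a smooth $\chi:\Omega\to[0,1]$ that is $0$ on $[-2,2]^D$ and $1$ on $\partial\Omega$. For a small constant $c$ and $0<\epsilon\le c$, define

$$f_U=z+(\epsilon+c\chi)\,\Theta(U).$$

Identify $\Omega$ affinely with the first $D$ coordinates of $\mathcal X$, and let $f_U$ be constant in the others. If $c$ is small, these functions and their $ca_0$-perturbations take values so close to $z$ that distance to $Z$ equals distance to $z+C_z$. We obtain three properties.

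**(P1)** There are $B_0,\rho_0>0$ such that $f_U\in\mathcal F_p$ whenever $B\ge B_0$, $\rho\le\rho_0$ and $\epsilon\|\Theta(U)\|_{H^s(\Omega)}\le1$.

The norm condition holds because $z+c\chi\Theta(U)$ is a fixed function. For the margin, take $\rho_0=ca_0/2$ and let $g$ be a $\rho_0$-perturbation of $f_U$ on $\Omega$. On $\partial\Omega$, the map $g-z$ is homotopic in $Y_z$ to $\Theta(U)$, which is not null-homotopic. Hence $g$ takes a value in $Z$. Finally, $\dim\Omega=D\le p$.

**(P2)** Wherever $|U|=1$, we have $\operatorname{dist}(f_U,Z)\ge a_0\epsilon$.

**(P3)** We have $|f_U-f_{U'}|\le C\epsilon$ everywhere, and $f_U=f_{U'}$ wherever $U=U'$.

Fix an algorithm, and let $\mathcal E$ be the event that more than $T/2$ of its queries have $x_1<1/2$ in the coordinates of $\Omega$.

If $k=0$, take two fixed smooth functions $U$ that pass from $-1$ to $1$ within $(0,1/2)$ and $(1/2,1)$ respectively. Put $\epsilon=T^{-1/2}/\log T$. By (P3), the Kullback–Leibler divergence between the two laws of the history is $O(T\epsilon^2)=o(1)$. By (P2), regret is at least $a_0\epsilon T/2$ on $\mathcal E^c$ in the first instance and on $\mathcal E$ in the second. One of these events has probability at least $1/2-o(1)$, which settles this case.

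From now on $k\ge1$. Fix a base point $e\in S^k$, taking $e=1\in\mathbb C$ when $k=1$.

### C.2 Tiles

**Lemma 2.** *Let $H\ge1$ be an integer. For each axis $i$ and integer $|q|\le H$, there is a smooth pattern $g_{i,q}:\mathbb R^k\to S^k$, equal to $e$ outside a compact subset of $(0,1)^k$, such that $g_{i,0}\equiv e$ and the following holds.*

*Assign to each face of $[0,1]^D$ an integer flux of size at most $H$, measured along its normal axis. Then there is a smooth map of the cube into the closed unit ball that:*

- *equals the pattern of each face near that face, as a function of the tangential coordinates;*
- *has derivatives of order $\ell$ bounded by $C_\ell H^\ell$;*
- *is sphere-valued if the net outflow is zero, and is identically $e$ if all fluxes vanish.*

*Moreover, $g_{1,1}(y)=g(Hy)$ for a fixed map $g$ of degree $\pm1$ that equals $e$ outside $[1/3,2/3]^k$.*

*Proof.* First consider fluxes bounded by $6D$. Fix smooth maps $\gamma_{i,q}$ that equal $e$ outside $[1/3,2/3]^k$ and have degree $q$ for the orientation given by axis $i$, with $\gamma_{i,0}\equiv e$. They define a consistent map on the collar of width $1/4$. Its degree on the boundary is the net outflow.

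If this degree is zero, extend the map into $S^k$ by Hopf's theorem, and smooth it without changing a smaller collar. Otherwise extend it into the ball using a cutoff. There are finitely many cases, so the derivative bounds are uniform. Use the constant map when all fluxes vanish.

In general, divide the cube into $H^D$ subcubes. Define $g_{i,q}$ by placing a scaled copy of $\gamma_{i,\operatorname{sign}q}$ on each subface with index $(t,\dots,t)$, $1\le t\le|q|$. Join the $t$-th unit of flux on each face to the subcube $(t,\dots,t)$ by a straight row of subcubes.

Pair incoming with outgoing units as far as possible. Join paired indices $t,t'$ by changing coordinates from $t$ to $t'$ one at a time. Every row on such a route has all its fixed coordinates in $\{t,t'\}$, and each index belongs to at most $2D$ units. Each subface is therefore crossed by at most $2D$ routes, at most three times each. Fill the subcubes using the bounded case. If the net outflow is zero, all units are paired and every subcube is balanced. ∎

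Adjacent tiles with matching fluxes join smoothly. A tile also extends smoothly by $e$ across a face of zero flux.

### C.3 Wires

Fix an integer $J\ge1$. From now on, constants $C$ may depend on $J$, while $B_0$, $\rho_0$ and $a_0$ do not. For a large even integer $b$, put

$$n=b^J,\qquad H=b^{2D+2},\qquad L_j=\lceil b^{j/k}\rceil\quad(0\le j<J).$$

Divide $[0,1]^D$ into $n^D$ *cells*, and call the cell at the origin $0$. For $0\le j\le J$, group the cells into aligned *$j$-boxes* with $b^j$ cells per side.

A *level-$j$ wire* consists of an ordered pair $(u,v)$ of cells in one $(j+1)$-box, together with a *lane* in $\{0,\dots,L_j-1\}^D$. Its outflow is $\mathbf 1_u-\mathbf 1_v$. A multiset $W$ of wires is *admissible* if each $(j+1)$-box contains at most $H/(4J)$ level-$j$ wires. We now define $U_W$ for admissible $W$.

**Layout.** Divide each cell into *blocks* indexed by $\{0,\dots,2J+1\}^D$. In every cell, for $0\le j<J$:

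- *Network $j$* consists of the blocks with at least $D-1$ indices equal to $j$, together with the blocks $(J+j,t,j,\dots,j)$ for $j\le t<J$.
- *Funnel $j$* is the block $(J+j,J,j,\dots,j)$.
- The *hub* consists of the blocks with first index in $[J,2J-1]$, second index $J+1$, and all other indices in $[0,J-1]$.

Funnel $j$ connects network $j$ to the hub along axis 2. No funnel or hub block belongs to a network. If $D\ge3$, distinct networks also share no block.

Divide each block of network $j$ into $L_j^D$ tiles. Its *port* in a cell is the corner tile face, of lowest index, on the face where it enters funnel $j$.

**Routes.** A level-$j$ wire $(u,v)$ starts at the port in $u$. It follows a fixed simple path in that cell's network to the tile of block $(j,\dots,j)$ indexed by its lane. It then moves along axes $1,\dots,D$ in turn to the same tile in $v$, and follows a fixed simple path to the port there.

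One additional unit, the *supply*, enters block $(0,\dots,0)$ of cell $0$ through the face $x_1=0$. It runs to that cell's port of network $0$.

**The map.** The routes give balanced fluxes of size at most $H$ on every tile. Lemma 2 therefore defines a sphere-valued map on each network, which we extend by $e$. If $D\ge3$, let $U_W$ equal these maps on their disjoint networks. If $D=2$, multiply them as complex numbers.

Fix a smooth non-decreasing function $\eta$ that is $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$. In funnel $j$, use coordinates $(t,y)\in[0,1]\times[0,1]^k$ with $t$ along axis 2. If the port has flux $q$, set

$$U_W=g_{2,q}\big(y/\zeta(t)\big),\qquad \zeta(t)=L_j^{-1}+(1-L_j^{-1})\eta(t).$$

In each hub, send the incoming fluxes along a fixed spanning tree of its blocks to a root. Fill those blocks by Lemma 2.

Put $w_j=1/((2J+2)nL_jH)$. For $x_1\le0$, set

$$U_W(\mathbf x)=g\Big(\frac{(x_2,\dots,x_D)}{w_0+(1-w_0)\eta(-x_1)}\Big).$$

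Everywhere else, set $U_W=e$.

The map $U_W$ is smooth. Outside $[-2,2]^D$ it is independent of $W$, $b$ and $J$, and its degree on $\partial\Omega$ is $\pm1$. It therefore meets the requirements of C.1. If $W$ has total outflow $\mathbf 1_0-\mathbf 1_v$, only the hub in $v$ is unbalanced, so

$$|U_W|=1\quad\text{outside the interior of cell }v. \tag{5}$$

**Lemma 3.** *Put $\kappa=\max\{s,\ sD/k-D/2\}$. For every admissible $W$,*

$$\|\Theta(U_W)\|_{H^s(\Omega)}^2\le CH^{2s+1}n^{2\kappa}.$$

*Proof.* Let $F=\Theta(U_W)-\Theta(e)$, cut off smoothly in $-4<x_1<-3$. Put $E_0=[-4,4]^D$. For $j\ge1$, let $E_j$ be the union of the tiles and funnels used by level-$j$ wires.

Such a wire lies in its two end cells and $D$ straight legs. Each leg has length at most $b^{j+1}/n$ and cross-section at most $(nL_j)^{-k}\le n^{-k}b^{-j}$. The wire therefore occupies volume at most $Cbn^{-D}$. There are at most $H(n/b^{j+1})^D$ such wires, so

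$$|E_j|\le CHb^{-jD}.$$

This also holds for $j=0$. Each $E_j$ is a union of $|E_j|w_j^{-D}$ cubes of side $w_j$.

Fix an integer $\ell>s$. Lemma 2 and the chain and product rules give $|\nabla^\ell F(\mathbf x)|\le C\max\{w_j^{-\ell}:\mathbf x\in E_j\}$ on $E_0$, and $F$ vanishes outside $E_0$. The $\ell$-th difference $\Delta_y^\ell F(\mathbf x)$ is bounded both by $C$ and by $C|y|^\ell\sup_{[\mathbf x,\mathbf x+\ell y]}|\nabla^\ell F|$. Hence

$$\|\Delta_y^\ell F\|_2^2\le C\sum_j|E_j|\,w_j^{-D}(w_j+|y|)^D\min(1,|y|/w_j)^{2\ell}.$$

The squared $H^s$ norm is equivalent to $\|F\|_2^2+\int\|\Delta_y^\ell F\|_2^2\,|y|^{-D-2s}\,dy$. The integral converges because $\ell>s>D/2$, and we obtain

$$\|F\|_{H^s}^2\le C\sum_j|E_j|\,w_j^{-2s}\le CH^{2s+1}n^{2s}\sum_jb^{j(2s/k-D)} .$$

Since $1\le b^j\le n$, the claim follows. ∎

### C.4 Random Wiring

Let $\beta$ be an integer function on cells with total zero and $\|\beta\|_1\le4$. We construct a random multiset $W(\beta)$ with outflow $\beta$.

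Start with $\beta_J=\beta$. For $j=J-1,\dots,0$, the residual $\beta_{j+1}$ sums to zero on each $(j+1)$-box. In every such box, do the following.

1. For each ordered pair $(I,I')$ of its $j$-boxes, including equal ones, independently draw $N(I,I')$ uniformly from $\{1,\dots,b\}$. Create that many level-$j$ wires from $I$ to $I'$.
2. Compute the excesses
$$X(I)=\sum_{u\in I}\beta_{j+1}(u)-\sum_{I'}N(I,I')+\sum_{I'}N(I',I).$$
Let $I_0$ be a fixed $j$-box of this box. For each $I\ne I_0$, create $X(I)$ wires from $I$ to $I_0$ if $X(I)>0$, and $-X(I)$ wires in the opposite direction otherwise.
3. Give each wire independent uniform endpoints in its two $j$-boxes, and an independent uniform lane.

Subtract the outflow of these wires from $\beta_{j+1}$ to obtain $\beta_j$. It sums to zero on every $j$-box. In particular, $\beta_0=0$.

Let $N_j$ be the largest number of level-$j$ wires in a $(j+1)$-box. Step 1 creates at most $b^{2D+1}$ of them. Within the box, $\|\beta_{j+1}\|_1\le4+2\sum_{i>j}N_i$. Therefore

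$$N_j\le3b^{2D+1}+4+2\sum_{i>j}N_i ,$$

and so $N_j\le Cb^{2D+1}$. For large $b$, the multiset $W(\beta)$ is always admissible, and remains so after adding $2^J$ wires.

Next, define a random chain $\Lambda(u,v)$ of $2^J-1$ wires. Start with the pair $(u,v)$ at level $J-1$. For each pair $(u_1,v_1)$ at level $j$, draw $u_2$ and $v_2$ independently and uniformly from the $j$-boxes of $u_1$ and $v_1$. Add a level-$j$ wire $(u_2,v_2)$ with a uniform lane. Pass the pairs $(u_1,u_2)$ and $(v_2,v_1)$ to level $j-1$.

**Lemma 4.** *Let $\|\beta\|_1\le2$, and draw the chain independently of $W(\beta)$.*

*(a) For fixed $u,v$, the laws of $W(\beta)\cup\Lambda(u,v)$ and $W(\beta+\mathbf 1_u-\mathbf 1_v)$ differ by at most $2^J/b$ in total variation.*

*(b) Suppose $u,v$ are random and independent of $W=W(\beta)$, and each takes any given value with probability at most $2n^{-D}$. Then for every $\mathbf x$,*

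$$\Pr\big(U_{W\cup\Lambda}(\mathbf x)\ne U_W(\mathbf x)\mid W\big)\le Cb^Dn^{-D}.$$

*Proof.* (a) We couple the two constructions level by level. We maintain that, on entering level $j$, the second residual exceeds the first by $\sum(\mathbf 1_{u_1}-\mathbf 1_{v_1})$, summed over the $2^{J-1-j}$ pairs of the chain at that level.

For each pair, add one to the entry of the first table $N$ indexed by its two $j$-boxes. The table is independent of the pairs and of the earlier levels, and each increment changes its law by at most $1/b$. We may therefore take the incremented table as the second table, except with probability $2^{J-1-j}/b$.

The excesses in the two constructions then coincide. Give their common wires the same endpoints and lanes, and give the additional wires those of $\Lambda$. Each pair now contributes

$$(\mathbf 1_{u_1}-\mathbf 1_{u_2})+(\mathbf 1_{v_2}-\mathbf 1_{v_1})$$

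to the difference of the residuals, as required. Summing the failure probabilities proves (a).

(b) Adding a wire changes the map only in its end cells and on the tiles of its straight legs. Resampling uniformly within a box preserves the bound $2n^{-D}$. Thus any given cell is an end of a given wire of $\Lambda$ with probability at most $4n^{-D}$.

Now fix a tile of network $j$ and one leg of a level-$j$ wire of $\Lambda$. The wire lies in the tile's $(j+1)$-box with probability at most $2(b^{j+1}/n)^D$. Given its two $j$-boxes, the $k$ transverse cell coordinates of the leg match those of the tile with probability at most $b^{-jk}$. The transverse lane coordinates match with probability at most $L_j^{-k}\le b^{-j}$. The product is at most $2b^Dn^{-D}$.

Each point lies in at most $2^D$ cells and at most $2^D$ tiles of each network. A union bound completes the proof. ∎

### C.5 The Testing Argument

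Given $T$, let $b$ be the least positive even integer with $n^{D+2\kappa}\ge T$. Then $n\le CT^{1/(D+2\kappa)}$. Put

$$\epsilon=H^{-s-1}n^{-\kappa}.$$

By Lemma 3 and (P1), every admissible wiring gives a member of $\mathcal F_p$ once $T$ is large. Write $\mathbb P_W$ for the law of the algorithm's history under $f_{U_W}$.

Draw three independent cells: $u$ uniformly from all cells, $v_L$ uniformly from those in $\{x_1\le1/2\}$, and $v_R$ uniformly from those in $\{x_1\ge1/2\}$. Let $\pi_L$, $\pi_R$ and $\pi_*$ be the averaged probabilities of $\mathcal E$ under the respective wirings

$$W(\mathbf 1_0-\mathbf 1_{v_L}),\qquad W(\mathbf 1_0-\mathbf 1_{v_R}),\qquad W(\mathbf 1_0+\mathbf 1_u-\mathbf 1_{v_L}-\mathbf 1_{v_R}).$$

Let $W$ be the first wiring and let $\Lambda=\Lambda(u,v_R)$. Under $\mathbb P_W$, the queries are independent of $\Lambda$. The chain rule for Gaussian observations, (P3) and Lemma 4(b) give

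$$\mathbb E\,\mathrm{KL}(\mathbb P_W\,\|\,\mathbb P_{W\cup\Lambda})\le CT\epsilon^2b^Dn^{-D}\le Cb^DH^{-2s-2}\longrightarrow0 .$$

Pinsker's inequality and Lemma 4(a) now give $|\pi_L-\pi_*|=o(1)$. Exchanging left and right gives $|\pi_R-\pi_*|=o(1)$. Both estimates are uniform over algorithms, so

$$(1-\pi_L)+\pi_R\ge1-o(1).$$

By (5) and (P2), regret is at least $a_0\epsilon T/2$ on $\mathcal E^c$ under the first wiring, and on $\mathcal E$ under the second. Some fixed member of $\mathcal F_p$ therefore incurs this regret with probability at least $1/2-o(1)>\delta$.

Since $H=n^{(2D+2)/J}$, we conclude that

$$\liminf_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\ \ge\ 1-\frac{\kappa+(2D+2)(s+1)/J}{D+2\kappa}.$$

The class $\mathcal F_p$ does not depend on $J$, so we may let $J\to\infty$. The right side tends to

$$\frac12+\frac{D}{2D+4\kappa}=\frac12+\min\Big\{\frac{k+1}{4s+2k+2},\ \frac k{4s}\Big\}=\theta. \qquad ∎$$
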